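# Learning Multi-Tier Strictly k-Local Languages with Bounded Borders

Claude

*Autonomous unpublished manuscript*

## Abstract

Jardine and Heinz (2016) gave an efficient positive-data learner for strictly 2-local constraints on one unknown tier, and asked about intersections of such languages. This paper gives a learner for strictly $k$-local constraints on any number of unknown tiers, provided each tier shares at most $c$ of its letters with the others. For fixed $k$ and an alphabet of $n$ letters, it runs in time linear in the sample and polynomial in $n$, and it converges on $n^{c+O(1)}$ examples. Every learner needs $\lfloor n/c\rfloor^c$ examples when $c\ge2$. Without a bound on sharing, two tiers already require exponentially many.

## 1 Introduction

This paper introduces the Bounded Border Inference Algorithm (BBIA), which learns intersections of Tier-based Strictly $k$-Local (TSL$_k$) languages (Heinz et al., 2011) from positive data. Such intersections are called MTSL$_k$ languages. The *border* of a tier consists of its letters that also lie on another tier. BBIA is told $k$ and a bound $c$ on the size of borders. It is told nothing about the number of tiers, their contents, or how they are connected.

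The alphabet size $n$ is a variable throughout. If it were a constant, a learner could simply track all $2^n$ tiers.

Jardine and Heinz (2016) treated one tier with $k=2$, in time quartic in the sample. Jardine and McMullin (2017) extended this to every $k$, and Lambert (2021) gave an online learner. For several tiers, McMullin et al. (2019) proposed a learner for $k=2$ under a restriction on overlap. Rudaitis (2023) removed that restriction and allowed any $k$, and Swanson (2025) proved a learner correct for all of MTSL$_2$. However, we show that any learner covering all two-tier languages needs exponentially many examples in $n$, even on some one-tier targets. Burness and McMullin (2021) anticipated a difficulty of this kind for multi-tier functions. To our knowledge, no earlier learner has polynomial time and sample guarantees for the classes studied here.

Our results are the following, with $N$ the size of the sample.

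- BBIA runs in time $n^{c+O(k^2)}N$ and converges on $O(n^{c+k^2+2})$ examples. Their total length is also polynomial if each connected group of tiers has boundedly many members (Theorem 1).
- For $k=2$, a variant returns an ordinary list of tiers and forbidden factors (Theorem 2). For general $k$, the output consists of linear conditions on paths.
- For $k=2$ and any number of disjoint tiers, time $O(N+n^2)$ and data of total size $O(n^3)$ suffice (Theorem 3).
- The exponent $c$ is optimal up to an additive term depending on $k$, and the bound $O(n^3)$ is optimal even for one tier (Theorem 4).

Several tools come from elsewhere. Paths are due to Jardine and Heinz (2016). Recording the answers to queries (Angluin, 1988) in a sample is the method of Goldman and Mathias (1996). Revising component alphabets when independence fails is used in compositional automata learning (Labbaf et al., 2023; Henry et al., 2025), where equivalence queries are available. Learning by linear closure appears in Helmbold et al. (1992), and the polynomial in Lemma 6 follows the intersection method of Frankl and Wilson (1981). The main new step is the test analyzed in Lemmas 4 and 5, which makes a polynomial of bounded degree sufficient.

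§2 gives the motivation, §3 the notation, and §4 the language classes. §5 contains the algorithms and proofs. §6 describes limitations, and §7 concludes.

## 2 Linguistic motivation

A natural language may impose several long-distance patterns at once. Jardine and Heinz (2016) cite KiYaka, which has one harmony among vowels and another among liquids and nasals. These tiers are disjoint. Tiers stop being disjoint as soon as one segment blocks two patterns, or two patterns respect the same boundary symbol. Bounded borders allow such contact while leaving the tiers arbitrarily large.

The dependence on the alphabet matters here, since an inventory of forty segments has more than $10^{12}$ possible tiers.

## 3 Preliminaries

Let $\Sigma$ be an ordered alphabet of $n\ge2$ letters, and let $\rtimes,\ltimes\notin\Sigma$ be end markers. The *least* word of a set is its shortest, with ties broken alphabetically. We write $\mathrm{alph}(w)$ for the letters of $\Sigma$ in $w$. The *projection* $E_T(w)$ erases the letters outside $T$. Symmetric difference is written $\triangle$.

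Fix $k\ge2$. A *window* is a factor of some $\rtimes w\ltimes$ with length between $2$ and $k$. Multiplicative constants may depend on $k$, and time is measured on a random-access machine.

### 3.1 Grammars, languages, and learning

A *sample* of $L$ is a finite set $I\subseteq L$, of size $N=1+\sum_{w\in I}(|w|+1)$. A learner receives $\Sigma$ and $I$. It returns a representation of a language, for which membership must be decidable in polynomial time.

**Definition 1.** A sample $C$ of $L$ is *characteristic* for a learner if the learner returns a representation of $L$ on every sample $I$ with $C\subseteq I\subseteq L$. The learner *identifies* a class if every member has a characteristic sample.

**Definition 2** (after de la Higuera, 1997)**.** Identification is *in polynomial time and data* if the running time is polynomial in $n$ and $N$, and each target has a characteristic sample of size polynomial in $n$ and the size of its grammar.

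**Remark 1** (cf. Angluin, 1980)**.** If a learner identifies both $L$ and $L'\subsetneq L$, then every characteristic sample of $L$ meets $L-L'$. Otherwise its union with a characteristic sample of $L'$ would force both outputs.

## 4 Multi-Tier Strictly Local Languages

**Definition 3.** A *tier grammar* is a finite list of pairs $(T,R)$, where $T\subseteq\Sigma$ is a *tier* and $R$ is a set of *forbidden* windows $u$ with $\mathrm{alph}(u)\subseteq T$. A word $w$ *satisfies* the tier if no member of $R$ is a factor of $\rtimes E_T(w)\ltimes$. The grammar defines the set of words satisfying all its tiers. These sets form the class MTSL$_k$.

Grammars with one tier define exactly the TSL$_k$ languages.

**Definition 4.** The *border* of a tier is the set of its letters that lie on another tier of the grammar. MTSL$_k^c$ is the class defined by grammars whose borders all have at most $c$ letters.

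Thus TSL$_k\subseteq$ MTSL$_k^0$, and $c=0$ means that the tiers are disjoint. The bound applies to each tier separately, so the total number of shared letters is unrestricted.

We assume that the tiers cover $\Sigma$, by giving each uncovered letter its own tier with nothing forbidden. A *group* is a connected component of the graph that joins intersecting tiers.

## 5 Algorithm

### 5.1 Paths

An *occurrence* of a window $u=u_1\cdots u_m$ in $w$ is a factor
$$u_1z_1u_2\cdots z_{m-1}u_m$$
of $\rtimes w\ltimes$, at a specified position, whose *gaps* $z_h$ lie in $(\Sigma-\mathrm{alph}(u))^*$. Its *path* is $(u,\mathrm{alph}(z_1),\dots,\mathrm{alph}(z_{m-1}))$.

For $D\supseteq\mathrm{alph}(u)$, it is a *$D$-occurrence* if no gap contains a letter of $D$. So $u$ is a factor of $\rtimes E_D(w)\ltimes$ exactly when $w$ has a $D$-occurrence of $u$.

Even the shortest word of a multi-tier language can be exponentially long (Theorem 4). We therefore bound the number of examples and their lengths separately, as is done for context-free grammars (Yoshinaka, 2008).

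**Definition 5.** The *thickness* $\theta(L)$ is the least $\theta\ge0$ such that every path found in a word of $L$ is found in a word of $L$ of length at most $\theta$.

**Lemma 1.** *If $L$ has a tier grammar with at most $g$ tiers per group, then*
$$\theta(L)\le kn(n+1)^{(k-1)\min(g,n)+1}.$$

*Proof.* For a given group, let the *state* of a prefix $y$ list the last $k-1$ symbols of $\rtimes^{k-1}E_T(y)$ for each tier $T$ of the group. There are at most $(n+1)^{(k-1)g}$ states. The state is also determined by the subsequence of $y$ that keeps the last $k-1$ copies of each letter, which has length at most $(k-1)n$. Hence there are at most $s=(n+1)^{(k-1)\min(g,n)}$ states.

Take a shortest $w\in L$ with a given path, and an occurrence with that path. Protect the positions of the window, and one copy of each letter in each gap. Fewer than $k(n+1)$ positions are protected, and deleting other positions preserves the path.

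Suppose an unprotected stretch contains $s$ letters from the tiers of one group. Consider the $s+1$ prefixes ending just before the stretch or at one of these letters. Two of them have the same state. Deleting the group's letters between their ends creates no new window on any tier, which contradicts minimality. Each stretch therefore has length at most $n(s-1)$, and $|w|\le k(n+1)ns$. □

Put $\ell=kn(n+1)^{(k-1)n+1}$. Every MTSL$_k$ language has thickness at most $\ell$, and $\log\ell=O(n\log n)$.

### 5.2 Terminology

A *candidate* is a pair $(u,D)$, where $u$ is a window, $\mathrm{alph}(u)\subseteq D\subseteq\Sigma$, and $|D-\mathrm{alph}(u)|\le c$. There are $O(n^{k+c})$ candidates. For each one the learner maintains a partition $\mathcal Q$ of $\Sigma-D$ into *clusters*. A cluster *meets* a word if one of its letters appears there. For a set $Y$ of clusters, $z|Y$ denotes the projection of $z$ onto their union.

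Let $\mathbb F$ be the field whose order is the least prime that is at least $k$. For a $D$-occurrence $o$ of $u$, put $x_{h,Q}=1$ if cluster $Q$ meets gap $h$, and $x_{h,Q}=0$ otherwise. The vector $v(o)$ lists the values in $\mathbb F$ of all squarefree monomials of degree at most $(k-1)^2$ in these variables, including the constant $1$. It has $O(n^{(k-1)^2})$ coordinates.

A *rule* is a tuple $(u,D,\mathcal Q,V)$, where $V$ is a subspace given by a basis. A word *violates* the rule if it has a $D$-occurrence $o$ of $u$ with $v(o)\notin V$. A list of rules represents the words violating none of them. Gaussian elimination decides membership in polynomial time.

The algorithm accesses a set of words $J$ only through $\mathtt{ask}(X)$, which returns the least word of $J\cap X$, or `none`. To *test* $w$ is to call $\mathtt{ask}(\{w\})$, and $w$ is *accepted* if it is returned. The learner runs with $J=I$. The analysis also considers the run with $J=L$. All choices are made in a fixed order.

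### 5.3 Algorithm

**Algorithm 1 (BBIA).** For each candidate $(u,D)$, start with singleton clusters and $V=\{0\}$, and repeat these steps.

1. Ask for a word $w$ violating $(u,D,\mathcal Q,V)$. If there is none, output this rule and go to the next candidate.
2. Let $o$ be the leftmost violating occurrence in $w$, and call $\mathtt{probe}(w,o)$.
3. If the probe passes, replace $V$ by the span of $V$ and $v(o)$. Otherwise it returns two or more clusters. Merge them and reset $V=\{0\}$.

**The function $\mathtt{probe}(w,o)$.** If $|w|>\ell$, pass at once. Otherwise process the gaps of $o$ from left to right, on a working copy of $w$. Write the current word as $\alpha z\beta$, with $z$ the current gap, and let $M$ be the set of clusters meeting $z$.

**Step (a): reordering.** For every $Y\subseteq M$ with $|Y|\le k$, test
$$\alpha\,(z|Y)\,(z|(M-Y))\,\beta\qquad\text{and}\qquad\alpha\,(z|(M-Y))\,(z|Y)\,\beta .$$
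Suppose one is rejected. It is reached from the accepted word $\alpha z\beta$ by moving the letters of $\bigcup Y$ one at a time. This takes at most $|z|^2$ adjacent swaps, each between a letter in $\bigcup Y$ and a letter outside it. By bisection, find a swap that turns an accepted word into a rejected one. Return the clusters of its two letters.

**Step (b): deletion and exchange.** Set $S=M$. In order of increasing size, search for $\Delta\subseteq M$ such that
$$|\Delta|\le2k-2,\qquad\Delta\cap S\ne\emptyset,\qquad\alpha\,(z|(S\triangle\Delta))\,\beta\text{ is accepted}.$$
Stop at the first success.

- If $|\Delta|\ge2$, return $\Delta$.
- If $|\Delta|=1$, remove that cluster from $S$ and search again.
- If no $\Delta$ exists, replace the current word by $\alpha(z|S)\beta$ and go to the next gap.

The probe passes if it finishes all gaps. Note that $\alpha(z|S)\beta\in J$ throughout step (b), and that no gap is changed before its turn.

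**Example 1.** Let $k=2$, and let tiers $\{a,b\}$ and $\{d,e\}$ both forbid $\rtimes\ltimes$. Take $J=L$ and the candidate $(\rtimes\ltimes,\emptyset)$. The words $ad$, $ae$ and $bd$ pass the probe, and the next violator is $abd$. Step (b) deletes $a$, leaving $bd$. No further deletion works, but $b$ can be exchanged for $a$. So $a$ and $b$ are merged, although they commute in every word.

### 5.4 Identification in polynomial time and data

**Lemma 2.** *On every sample, BBIA halts in time $n^{c+O(k^2)}N$.*

*Proof.* Each iteration ends the candidate, merges clusters, or increases $\dim V$. A candidate therefore takes $O(n^{1+(k-1)^2})$ iterations.

The sample has $O(N)$ occurrences of $u$, and each position lies in at most $k$ of them. So step 1 takes time $n^{O(k^2)}N$.

A probe makes $O(n^k)$ reordering tests, $O(\log\ell)$ bisection tests, and $O(n^{2k-1})$ tests in step (b). Each tested word is built and looked up in time $O(N)$. Multiplying by the number of candidates gives the bound. □

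**Definition 6.** For $L\in$ MTSL$_k$, the *distinguishing sample* $C(L)$ is the set of all words returned by `ask` when BBIA runs with $J=L$.

**Lemma 3.** *$C(L)$ has $O(n^{c+k^2+2})$ words, each of length at most $\theta(L)$.*

*Proof.* Whether an occurrence violates a rule depends only on its path. The least violator in $L$ therefore has length at most $\theta(L)$. Probes test no longer words.

A probe receives $O(n^k+\log\ell)=O(n^k)$ words in step (a). It receives $O(n)$ words in step (b), since every success shrinks $S$ or ends the probe. The total is
$$O\big(n^{k+c}\cdot n^{1+(k-1)^2}\cdot n^k\big)=O(n^{c+k^2+2}).\qquad\square$$

In particular, the length cutoff in `probe` is never used when $J=L$.

For the next two lemmas, let $J=L$. Fix a tier $T$ of a grammar for $L$ whose border $B$ has at most $c$ letters, and a window $u$ forbidden on $T$. Consider the candidate $(u,D)$ with $D=B\cup\mathrm{alph}(u)$. The set $\Sigma-D$ has two *sides*,
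$$P=T-D\qquad\text{and}\qquad O=\Sigma-T.$$
Letters of $P$ lie on no other tier. This gives the following property.

> **Separation.** Fix $\alpha,\beta$ and let $y\in(\Sigma-D)^*$ vary. Whether $\alpha y\beta$ satisfies $T$ depends only on $E_P(y)$. Whether it satisfies all other tiers depends only on $E_O(y)$.

**Lemma 4.** *For this candidate, every cluster is always contained in one side.*

*Proof.* This holds for singletons, so consider a merge.

In step (a), swapping adjacent letters from opposite sides changes neither $E_P$ nor $E_O$. By separation, a swap that changes membership must involve letters from the same side.

In step (b), suppose the returned set $\Delta$ has clusters on both sides. Choose a side containing a cluster of $\Delta\cap S$, and let $\Delta'\subsetneq\Delta$ be the part of $\Delta$ on that side. The word $z|(S\triangle\Delta')$ agrees with $z|(S\triangle\Delta)$ on that side and with $z|S$ on the other. Both of these are accepted in the context $\alpha,\beta$. By separation, so is $z|(S\triangle\Delta')$. The search would then have stopped before reaching $\Delta$, a contradiction. □

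Call a cluster contained in $P$ a *$P$-cluster*.

**Lemma 5.** *If $\mathtt{probe}(w,o)$ passes, then some gap of $o$ meets at least one and at most $k-1$ $P$-clusters.*

*Proof.* Suppose instead that every gap meets either no $P$-cluster or at least $k$. Consider the turn of a gap $z$ of the second kind, with current word $\alpha z\beta$. Let $M_P$ be the set of $P$-clusters in $M$.

*Claim: if $Y'\subseteq M_P$ and $|Y'|\ge k-1$, then $\alpha(z|Y')\beta$ satisfies $T$.*

Let $f$ be a window appearing in
$$\rtimes E_T(\alpha)\,(z|Y')\,E_T(\beta)\ltimes .$$
The middle part has length at least $k-1$, so $f$ cannot use positions both before and after it. Let $Y\subseteq Y'$ consist of the clusters of the letters that $f$ takes from the middle part. Then $|Y|\le k$, and erasing the other clusters from the middle part removes no position of $f$. Hence $f$ is a factor of
$$\rtimes E_T(\alpha)(z|Y)\qquad\text{or}\qquad(z|Y)E_T(\beta)\ltimes .$$
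These are, respectively, a prefix and a suffix of the marked $T$-projections of the two words accepted for $Y$ in step (a). So $f$ is not forbidden, which proves the claim.

Now take $S$ at the end of step (b), and put $S_P=S\cap M_P$. Suppose there is some $Q\in S_P$.

*Case 1: $|S_P|\ge k$.* Put $Y'=S_P-\{Q\}$.

*Case 2: $|S_P|\le k-1$.* Choose $Y'\subseteq M_P-\{Q\}$ of size $k-1$, which is possible because $|M_P|\ge k$.

In both cases $\Delta=S_P\triangle Y'$ contains $Q$ and has at most $2k-2$ members. The word $z|(S\triangle\Delta)$ has $P$-projection $z|Y'$ and the same $O$-projection as $z|S$. By the claim and separation, it is accepted in the context $\alpha,\beta$. This contradicts the failure of the last search. Thus $S_P=\emptyset$.

After the last gap, the current word is in $L$ and has an occurrence of $u$ whose gaps avoid $D\cup P=T$. This is impossible, since $T$ forbids $u$. □

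**Lemma 6.** *For $L\in$ MTSL$_k^c$, the distinguishing sample $C(L)$ is characteristic.*

*Proof.* Let $C(L)\subseteq I\subseteq L$. A query answered `none` by $L$ is answered `none` by $I$. A word returned in the run with $L$ belongs to $I$, and is still the least answer there. By induction on the queries, the runs with $I$ and $L$ coincide. It suffices to analyze the run with $L$.

A rule is output only when no word of $L$ violates it. So the output language contains $L$.

Conversely, let $w\notin L$. Then $w$ has a $T$-occurrence $o^*$ of a window $u$ forbidden on some tier $T$. Define $D$ and $P$ as above, and let $(u,D,\mathcal Q,V)$ be the rule output for this candidate. Consider the polynomial
$$F=\prod_{h=1}^{|u|-1}\ \prod_{j=1}^{k-1}\Big(j-\sum_{Q\in\mathcal Q,\ Q\subseteq P}x_{h,Q}\Big)$$
over $\mathbb F$. Its degree is at most $(k-1)^2$, and the variables take values $0$ and $1$. So there is a linear functional $\Phi$ such that $F$ has value $\Phi(v(o))$ at every $D$-occurrence $o$ of $u$.

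The space $V$ is spanned by vectors of occurrences that passed the probe under the final partition $\mathcal Q$. By Lemma 5, each of these makes a factor of $F$ zero. Hence $\Phi$ vanishes on $V$.

Since $D\subseteq T$, the occurrence $o^*$ is a $D$-occurrence. Its gaps meet no $P$-cluster, so
$$\Phi(v(o^*))=((k-1)!)^{|u|-1}\ne0\quad\text{in }\mathbb F.$$
Therefore $v(o^*)\notin V$, and the output rejects $w$. □

**Theorem 1.** *BBIA identifies MTSL$_k^c$ in time $n^{c+O(k^2)}N$. Each target $L$ has a characteristic sample of $O(n^{c+k^2+2})$ words of length at most $\theta(L)$.*

*If $L$ has a grammar with at most $g$ tiers per group, this sample has total size $n^{c+O(k^2+kg)}$. For fixed $k,c,g$, identification is therefore in polynomial time and data, however many groups there are.*

*Proof.* Combine Lemmas 1, 2, 3 and 6. □

The class considered by Jardine and Heinz is the one-tier part of the case $k=2$, $c=0$, $g=1$.

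### 5.5 Explicit tiers when $k=2$

**Algorithm 2.** For each candidate $(u,D)$, ask for a word $x$ with a $D$-occurrence of $u$. If there is none, output $(D,\{u\})$.

Otherwise write $x=\alpha z\beta$, where $z$ is the gap of the leftmost such occurrence. Starting from singletons, probe this occurrence and merge the returned clusters until the probe passes. Then do the following for each cluster $Q$ meeting $z$.

1. Let $z'$ be $z$ with $Q$ erased. Write $w(p)=\alpha pz'\beta$, and set $T'=D$.
2. While asking for $\{w(p):p\in(\Sigma-T')^+,\ |p|\le n\}$ returns a word $w(p)$, add $\mathrm{alph}(p)$ to $T'$.
3. Ask for a word with a $T'$-occurrence of $u$. If there is none, output $(T',\{u\})$.

**Theorem 2.** *Algorithm 2 identifies MTSL$_2^c$ by tier grammars in time $n^{c+O(1)}N$. Each target $L$ has a characteristic sample of $O(n^{c+5})$ words of length at most $\theta(L)+n$.*

*Proof.* There are $O(n^{c+2})$ candidates. Each uses at most $n$ probes, which receive $O(n^2)$ words apiece, and $O(n^2)$ other queries. Each query is answered by scanning the sample. When $J=L$, answers in step 2 have length at most $|x|+n$, and all other answers have length at most $\theta(L)$. This gives the bounds.

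As in Lemma 6, it remains to check the run with $J=L$. Every output constraint holds in $L$. Fix a window $u=ab$ forbidden on a target tier $T$, and define $D,P,O$ as before. It suffices to show that $(T',\{u\})$ is output for some $T'\subseteq T$, because every $T$-occurrence is then a $T'$-occurrence. If $x$ does not exist, take $T'=D$.

Otherwise, by Lemmas 4 and 5, exactly one $P$-cluster $Q$ meets $z$. For this $Q$ we have $z'=E_O(z)$. If $p$ avoids $D$ and $w(p)\in L$, then separation gives $w(E_P(p))\in L$. Moreover, $E_P(p)$ is nonempty because $u$ is forbidden. So every least answer in step 2 has $p\in P^+$, and $T'$ stays inside $T$.

Suppose step 3 finds a $T'$-occurrence, with gap $y$. Then $p=E_P(y)$ is nonempty and avoids $T'$, and $apb$ contains no window forbidden on $T$. Cutting out loops between repeated letters preserves these properties and gives $|p|\le n$.

On $T$, every window of $w(p)$ comes from $x$ or from $apb$. On every other tier, $w(p)$ projects as $x$ does. Thus $w(p)\in L$, contradicting the termination of step 2. □

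Disjoint tiers admit a much cheaper learner.

**Algorithm 3.** If $I=\emptyset$, output a grammar for $\emptyset$. Otherwise let $x$ be the least word of $I$, and let $W$ be the set of 2-factors of the marked words of $I$. Join two distinct observed letters $a,b$ if, in either order,

1. $ab\notin W$, or
2. swapping an adjacent $ab$ in a word of $I$ creates a 2-factor outside $W$, or
3. replacing one $a$ in $x$ by $b$ gives a word of $I$.

Take the connected components as tiers, with one more tier for the unobserved letters. On each tier, forbid the windows not attested there by $I$.

**Theorem 3.** *Algorithm 3 identifies MTSL$_2^0$ by grammars with disjoint tiers, in time $O(N+n^2)$. Each target has a characteristic sample of $O(n^2)$ words and total size $O(n^3)$.*

*Proof.* Conditions 1 and 2 need table lookups, and condition 3 needs one comparison of each word with $x$. One further pass collects the tier windows by storing the last letter seen on each tier. Counting the words that touch a tier decides whether $\rtimes\ltimes$ is attested there. This gives the time bound.

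Let $L\ne\emptyset$. Put into the sample the least word of $L$, a shortest witness for each marked 2-factor of $L$, and a shortest witness for each pair satisfying condition 2 or 3 with $L$ in place of $I$. Every larger sample then yields the same $x$, $W$ and graph as $L$ does.

In a shortest word containing a prescribed factor, no letter repeats before that factor, and none repeats after it. Otherwise a loop could be cut from that letter's tier. Likewise $|x|\le n$. Condition 2 depends on a factor of length four, so all $O(n^2)$ witnesses have length at most $2n+4$.

Letters absent from $L$ are correctly excluded, so disregard them. The language $L$ consists of all interleavings of words from the strictly 2-local languages $K_T=E_T(L)$, one for each target tier $T$. Letters on different tiers therefore satisfy neither condition 1 nor condition 2. They do not satisfy condition 3 either, as the shortened projection on the tier of $a$ would give a word of $L$ shorter than $x$. So each component lies in one target tier.

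Suppose $T$ contains several components, and take $a,b$ in different ones. Both $ab$ and $ba$ occur in $K_T$. If $\sigma a$ occurs in $\rtimes K_T\ltimes$, then so does $\sigma ab$, by 2-locality. This factor also occurs in $\rtimes L\ltimes$. Since condition 2 fails, $\sigma b$ occurs in $\rtimes K_T\ltimes$. By symmetry, $a$ and $b$ have the same predecessors and successors, and by transitivity so do all letters of $T$.

Every letter of $T$ precedes some letter of $T$, and some letters begin and end words. Hence $K_T\supseteq T^+$. If $K_T=T^+$, then $x$ has exactly one letter from $T$, and condition 3 joins it to all the others. So $K_T=T^*$, and splitting $T$ does not change the language.

Finally, every window of $\rtimes K_T\ltimes$ other than $\rtimes\ltimes$ belongs to $W$. If $K_T$ contains the empty word, then $x$ attests $\rtimes\ltimes$ on each component in $T$. The output therefore permits exactly the right windows on each component. □

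### 5.6 Lower bounds

**Theorem 4.** *The following hold regardless of running time and output representation, with target grammars of size $O(n^2)$.*

1. *For $2\le c\le n$, a learner identifying MTSL$_2^c$ needs at least $\lfloor n/c\rfloor^c$ examples on some target.*
2. *A learner identifying all two-tier MTSL$_2$ languages needs at least $2^{\lfloor n/2\rfloor}$ examples on some one-tier target.*
3. *A learner identifying TSL$_2$ needs $\Omega(n^2)$ examples, of total size $\Omega(n^3)$, on some target.*
4. *A learner identifying MTSL$_2^3$ needs an example of length at least $2^{\lfloor n/2\rfloor}$ on some target.*

*Proof.* Each part applies Remark 1.

(1) Choose $c$ disjoint blocks of $\lfloor n/c\rfloor$ letters. For every two letters in one block, forbid $\rtimes\ltimes$ on the tier they form. The resulting $L$ consists of the words omitting at most one letter from each block.

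For a set $X$ with one letter from each block, obtain $L_X$ by also forbidding $\rtimes\ltimes$ on $X$. All tiers have at most $c$ letters, so all these languages are in MTSL$_2^c$. The set $L-L_X$ contains a word listing $\Sigma-X$. These sets are pairwise disjoint, since a word omitting two different sets $X$ omits two letters of one block. A characteristic sample must meet all $\lfloor n/c\rfloor^c$ of them.

(2) Let $m=\lfloor n/2\rfloor$ and $L=\{a_1,b_1\}\cdots\{a_m,b_m\}$, which is 2-local on the tier $\Sigma$. For $w\in L$, forbidding $\rtimes\ltimes$ on the second tier $\Sigma-\mathrm{alph}(w)$ defines $L-\{w\}$. So all $2^m$ words are needed.

(3) Let $m=\lfloor n/3\rfloor$ and $L=d_1\cdots d_m\{a_1,\dots,a_m\}\{b_1,\dots,b_m\}$, again on the tier $\Sigma$. Forbidding $a_ib_j$ removes exactly one word. So all $m^2$ words, each of length $m+2$, are needed.

(4) Let $m=\lfloor n/2\rfloor$. For $i\le m$, require the projection on $\{a_i,b_i\}$ to lie in $(a_ib_i)^+$. For $i<m$, on the tier $\{a_i,b_i,a_{i+1}\}$, require every $a_i$ and every $b_i$ to be followed immediately by $a_{i+1}$.

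The language is nonempty: start from $a_1b_1$ and successively insert $a_{i+1}b_{i+1}$ after each $a_i$ and each $b_i$. In every word, $a_{i+1}$ occurs at least twice as often as $a_i$, and $b_m$ occurs as often as $a_m$. So every word has length at least $2^m$. Some word is needed, because $\emptyset$ is in the class. □

These bounds hold for every $k\ge2$, since the classes grow with $k$. By part 1 and Theorem 1, for fixed $k$ the number of examples needed is polynomial in $n$ exactly when $c$ stays bounded. Part 4 shows that Theorem 1 cannot promise polynomial total length for all groups.

## 6 Discussion

Lemmas 4 and 5 concern one tier at a time, and Lemma 3 applies to any MTSL$_k$ language. BBIA therefore has a guarantee outside its class as well. Given a sample containing $C(L)$, it accepts all of $L$ and enforces every target constraint whose tier has a border of at most $c$ letters.

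There are several limitations. For $k\ge3$, BBIA identifies the language exactly but does not list its tiers. We do not know whether a tier grammar can be produced equally efficiently. The tiers returned by Algorithm 2 may differ from the target's and may have larger borders. The additive term $k^2+2$ in the exponent has not been shown to be optimal.

Local constraints use the tier $\Sigma$, which overlaps every other tier. They fall within our classes when the other tiers together have at most $c$ letters. The proof of Theorem 4(2) shows that some restriction is unavoidable, since it uses only local constraints and one further tier. Finally, our guarantees require noiseless data containing a characteristic sample, which a natural corpus need not provide.

## 7 Conclusion

Efficient learning from positive data extends from one tier to any number of tiers with bounded borders, for every window length. For fixed $k$ and $c$, the number of examples required is $n^{c+O(1)}$, with the additive constant depending only on $k$. The cost of learning thus depends on how many letters each tier shares, and bounding the number of tiers does not control it.
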